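# THE FACTOR exp(c√log n) IN STOCHASTIC APPROXIMATION UNDER UNIFORM MIXING WITHOUT A RATE

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\{Y_n\}$ be a sequence of observations, not necessarily stationary, for which one uniform mixing coefficient $\phi(n_0)$ is less than $1/2$. No decay of the coefficients is assumed. We prove that Kolmogorov's maximal inequality then holds with an additional factor $O(\exp(K\sqrt{\log n}))$, where $K$ depends only on $\phi(n_0)$. Consequently, under a one-sided condition, a linear growth condition and slow motion of the root, the Robbins–Monro procedure converges a.s. and in mean square if $\sum a_n=\infty$ and $\sum a_n^2(1+\sigma_n^2)\exp(K\sqrt{\log n})<\infty$, where $\sigma_n^2$ bounds the noise variance.

Examples with $\pm1$-valued observations and arbitrarily small $\phi(1)$ show that this factor is necessary, apart from the value of $K$. The bound $1/2$ is sharp. For stationary $\phi$-mixing sequences with finite variance, the variance of a sum of $n$ terms is at most $n\exp(o(\sqrt{\log n}))$ whatever the mixing rate, and this too is best possible.

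## 1. Introduction.

We ask how far the dependence conditions in the convergence theorems of Watanabe [15] can be weakened.

Let $Y_1,Y_2,\dots$ be random vectors in $\mathbf R^M$, and let $\Phi_n:\mathbf R^N\times\mathbf R^M\to\mathbf R^N$ be Borel maps. A root $\theta_n$ of $\mathrm E\Phi_n(x,Y_n)=0$ is tracked by the procedure

$$X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n),\qquad X_1\text{ constant}. \tag{1.1}$$

The a.s. convergence in [15] rests on a condition B6, which has two parts. Part (i) keeps the uniform mixing coefficient between past and future below $1$ at some fixed lag. Part (ii) requires the square roots of the coefficients between single observations to be summable. Mean-square convergence is obtained under the stronger condition C3, namely $\sum\phi^{1/2}(k)<\infty$.

We discard part (ii) and lower the constant in part (i) from $1$ to $1/2$, which is unavoidable. The price of doing so turns out to be a factor $\exp(K\sqrt{\log n})$. In the simplest case $\Phi_n(x,y)=x-y$, $a_n=1/n$, the result is as follows. For each $0<q<1/2$,

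$$\sup \mathrm EX_{n+1}^2=n^{-1}\exp\big(\Theta(\sqrt{\log n})\big), \tag{1.2}$$

where the supremum is over centered sequences with $\mathrm EY_k^2\le1$ and $\phi(1)\le q$. Thus no power of $n$ is lost, but the loss exceeds every power of $\log n$, however small $q$ may be.

Stochastic approximation with mixing observations was also studied by Borodin [1]. The general methods of Kushner and Clark [9] and of Laruelle and Pagès [10] reduce convergence to estimates for partial sums of the noise, and our improvement lies in those estimates.

For a stationary $\phi$-mixing sequence whose sums $S_n$ have finite variances tending to infinity, Ibragimov showed that $\operatorname{Var}S_n/n$ is slowly varying (see [5]). The best quantitative bounds known to us are of the type due to Peligrad [11] and Shao [14]. In terms of $\phi$ they carry the factor

$$\exp\Big(C\sum_{j\le\log_2n}\phi^{1/2}(2^j)\Big). \tag{1.3}$$

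This is a power of $n$ if only $\phi(n_0)\le q$ is known. If only $\phi(k)\to0$ is known, it gives nothing better than $n^{o(1)}$. We obtain $O(\exp(K\sqrt{\log n}))$ and $\exp(o(\sqrt{\log n}))$ in these two cases, with matching examples.

The proof of (1.3) uses the largest correlation between past and future. We show that, for suitably bounded variables, a bound on $\phi$ controls the sum of the squares of all the linear canonical correlations. This is the quantity in the Ibragimov–Solev description of absolutely regular stationary Gaussian sequences (see [6, Chapter IV]). Our Lemma 3 is a finite, non-stationary counterpart of one direction of that description.

The examples start from fractional differencing (Hosking [3]) with a parameter of order $1/\sqrt{\log n}$. The Gaussian model itself cannot serve, since a stationary Gaussian sequence has $\phi(k)\in\{0,1\}$ (see [2]). We use signs instead, and erase the memory whenever its influence becomes too large. Measuring this influence by a sum of squares is in the spirit of Johansson and Öberg [8].

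Section 2 contains the notation and three lemmas, and Section 3 lists the assumptions on (1.1). Section 4 proves the maximal inequality and the convergence theorem, and states the lower bounds. Section 5 constructs the examples which prove those lower bounds.

## 2. Notations and lemmas.

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|U\|=(\mathrm E|U|^2)^{1/2}$, and

$$\ell_n=\sqrt{1+\log n}.$$

The letters $C,c$ denote positive constants which may change from line to line. They are absolute unless stated otherwise. The *distance* between two laws $\mu,\mu'$ is $\sup_B|\mu(B)-\mu'(B)|$.

As in [15], put

$$\phi(\mathcal A',\mathcal A'')=\sup_{B\in\mathcal A''}\operatorname{ess\,sup}|P(B\mid\mathcal A')-P(B)|.$$

For a sequence of $\sigma$-fields $\mathcal A_1,\mathcal A_2,\dots$, let $\mathcal F_m=\bigvee_{i\le m}\mathcal A_i$, with $\mathcal F_0$ trivial, and let

$$\phi(k)=\sup_m\phi\Big(\mathcal F_m,\bigvee_{i\ge m+k}\mathcal A_i\Big).$$

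The sequence is $\phi$-mixing if $\phi(k)\to0$. The coefficient $\phi(1)$ does not increase when we pass to a subsequence or merge consecutive $\sigma$-fields.

Suppose that $\phi(\mathcal A',\mathcal A'')\le q$ and that $V$ is real, square integrable and $\mathcal A''$-measurable. Almost surely, the conditional law of $V$ given $\mathcal A'$ is within distance $q$ of its law. The positive and negative parts of the difference have mass at most $q$ and are dominated by the respective laws. The Schwarz inequality therefore gives

$$|\mathrm E[V\mid\mathcal A']-\mathrm EV|\le\sqrt q\,\big(\mathrm E[V^2\mid\mathcal A']^{1/2}+\|V\|\big)\quad\text{a.s.} \tag{2.1}$$

The first lemma is the known bound of the maximal correlation by Dobrushin's coefficient (compare [13]).

**LEMMA 1.** *Let $\phi(\mathcal A',\mathcal A'')\le q$. If $U,V$ are real, centered, square integrable and measurable with respect to $\mathcal A',\mathcal A''$ respectively, then $|\mathrm EUV|\le\sqrt{2q}\,\|U\|\,\|V\|$.*

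PROOF. The operator $TV=\mathrm E[\mathrm E[V\mid\mathcal A']\mid\mathcal A'']$ is self-adjoint and non-negative on the centered part of $L^2(\mathcal A'')$. Let $V$ be bounded, with essential oscillation $\operatorname{osc}V$. Then $|\mathrm E[V\mid\mathcal A']|\le q\operatorname{osc}V$, so $\operatorname{osc}TV\le2q\operatorname{osc}V$. If $\|V\|=1$, the spectral theorem and Jensen's inequality give

$$(\mathrm E[V\,TV])^j\le\mathrm E[V\,T^jV]\le(2q)^j\operatorname{osc}V .$$

Letting $j\to\infty$, we get $\|\mathrm E[V\mid\mathcal A']\|^2=\mathrm E[V\,TV]\le2q$. Bounded variables are dense, and the lemma follows. ∎

The second lemma is a conditional form of the inequalities of Ottaviani and Hoffmann-Jørgensen type in [7] and [12].

**LEMMA 2.** *Let $\phi(1)\le1/2$ and $0\le t<n$. Let $Z_i$ be real, square integrable and $\mathcal A_i$-measurable, and put $S_{s,k}=\sum_{s<i\le k}Z_i$. If $\mathrm E|S_{s,k}|\le\sigma$ whenever $t\le s<k\le n$, then*

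$$\mathrm E\Big[\max_{t<k\le n}S_{t,k}^2\Bigm|\mathcal F_t\Big]\le C\Big(\sigma^2+\mathrm E\Big[\sum_{t<i\le n}Z_i^2\Bigm|\mathcal F_t\Big]\Big)\quad\text{a.s.}$$

PROOF. We may suppose $\sigma>0$. For $k\ge t$, Markov's inequality gives $P(|S_{k,n}|>16\sigma)\le1/16$. Hence $P(|S_{k,n}|\le16\sigma\mid\mathcal F_k)\ge7/16$.

For $s\ge t$, let $B_s$ be the event that $|S_{s,k}|>32\sigma$ for some $k\in(s,n]$. Splitting $B_s$ according to the first such $k$, we find

$$\tfrac7{16}P(B_s)\le P(|S_{s,n}|>16\sigma)\le\tfrac1{16}.$$

Since $B_s\in\bigvee_{i>s}\mathcal A_i$, it follows that $P(B_s\mid\mathcal F_s)\le\frac17+\frac12<\frac23$.

Let $\tau_0=t$. Let $\tau_{j+1}$ be the first $k\in(\tau_j,n]$ with $|S_{\tau_j,k}|>32\sigma$, or $\infty$ if there is none. Let $\nu$ be the last $j$ with $\tau_j<\infty$. On $\{\tau_j<\infty\}$ we have $P(\nu\ge j+r\mid\mathcal F_{\tau_j})\le(2/3)^r$, and so

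$$\mathrm E[(\nu-j+1)^2\mid\mathcal F_{\tau_j}]\le C. \tag{2.2}$$

Moreover,

$$\max_k|S_{t,k}|\le32\sigma(\nu+1)+\sum_{j=1}^\nu|Z_{\tau_j}|,\qquad\Big(\sum_{j=1}^\nu|Z_{\tau_j}|\Big)^2\le2\sum_{j=1}^\nu(\nu-j+1)^2Z_{\tau_j}^2 ,$$

the latter by the Schwarz inequality. Condition the $j$-th term on $\mathcal F_{\tau_j}$ and apply (2.2). The case $j=0$ of (2.2) handles $(\nu+1)^2$. ∎

The third lemma is the source of the factor $\exp(K\ell_n)$.

**LEMMA 3.** *Let $G$ be a positive definite $n\times n$ matrix with $G_{ii}\le2$. For $1\le t<n$ write*

$$G=\begin{pmatrix}A&B\\B^{\mathsf T}&D\end{pmatrix},\qquad M_t=A^{-1/2}BD^{-1/2},$$

*where $A$ is $t\times t$. Suppose that for every $t$ the singular values $s_j$ of $M_t$ satisfy $\sum_js_j^2/(1-s_j^2)\le h^2$. Then every eigenvalue of $G$ is at most $2\exp(4h\ell_n)$.*

PROOF. Put $H=\log G$, and let $\Pi$ be the projection on the first $t$ coordinates. The upper left block of $G^{-1}$ is $A^{-1/2}(I-M_tM_t^{\mathsf T})^{-1}A^{-1/2}$. Hence

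$$\operatorname{tr}(G\Pi G^{-1}\Pi)-t=\sum_j\frac{s_j^2}{1-s_j^2}\le h^2 .$$

Let $\lambda_i$ be the eigenvalues of $H$, and let $\pi_{ij}$ be the entries of $\Pi$ in an orthonormal eigenbasis of $H$. Since $\sum\pi_{ij}^2=t$, the left side equals

$$\sum_{i,j}\big(\cosh(\lambda_i-\lambda_j)-1\big)\pi_{ij}^2\ \ge\ \tfrac12\sum_{i,j}(\lambda_i-\lambda_j)^2\pi_{ij}^2 .$$

The last sum is the squared Hilbert–Schmidt norm of $H\Pi-\Pi H$. Computing this norm in the standard basis, we obtain

$$\sum_{i\le t<j}H_{ij}^2\le h^2\qquad(1\le t<n). \tag{2.3}$$

Fix a unit vector $x$. Put $\mu_i=x_i^2+1/n$ and $\mu[i,j]=\mu_i+\dots+\mu_j$, so that $\mu[1,n]=2$. Multiplying (2.3) by $\mu_t+\mu_{t+1}$ and summing over $t$ gives

$$\sum_{i<j}H_{ij}^2\,\mu[i,j]\le4h^2 .$$

On the other hand, for each $i$,

$$\sum_{j>i}\frac{x_j^2}{\mu[i,j]}\le\sum_{j>i}\log\frac{\mu[i,j]}{\mu[i,j-1]}\le\log(2n)\le\ell_n^2 .$$

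By the Schwarz inequality, $|\sum_{i\ne j}H_{ij}x_ix_j|\le4h\ell_n$. Jensen's inequality gives $H_{ii}\le\log G_{ii}\le\log2$. Therefore $\langle Hx,x\rangle\le\log2+4h\ell_n$. ∎

## 3. Assumptions.

In connection with (1.1), $\mathcal A_n$ is the $\sigma$-field generated by $Y_n$.

**H1:** $a_n>0$, $\sum a_n=\infty$ and $|\theta_n-\theta_{n+1}|=o(a_n)$.

**H2:** There are an integer $n_0\ge1$ and a number $0<q<1/2$ such that, for all sufficiently large $m$,

$$\phi\Big(\mathcal F_m,\bigvee_{i\ge m+n_0}\mathcal A_i\Big)\le q .$$

**H3:** $\Phi_n(x,y)=\Psi_n(x,y)+\gamma_n(y)$ with Borel maps $\Psi_n,\gamma_n$. There are positive constants $\alpha_0,\alpha_1$ and Borel functions $\beta_n\ge0$ such that, for all $x,y,n$,

(i) $\langle x-\theta_n,\Psi_n(x,y)\rangle\ge\alpha_0|x-\theta_n|^2$,

(ii) $|\Psi_n(x,y)|^2\le\alpha_1|x-\theta_n|^2+\beta_n(y)$,

and $\sup_n\mathrm E\beta_n(Y_n)<\infty$.

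**H4:** $\mathrm E\gamma_n(Y_n)\to0$ and $\mathrm E|\gamma_n(Y_n)-\mathrm E\gamma_n(Y_n)|^2\le\sigma_n^2<\infty$.

REMARKS. (1) Conditions C1 and C2 of [15] give H3 and H4 with bounded $\sigma_n$, on putting $\Psi_n=\Phi_n-\gamma_n$ and enlarging $\alpha_1$ and $\beta_n$. Here $\sigma_n$ may be unbounded.

(2) Every $\phi$-mixing sequence satisfies H2 with $q$ as small as we please. In particular, C3 implies H2. Condition H2 is B6(i) with $1/2$ in place of $1$, and nothing like B6(ii) is required.

## 4. Results.

For $0<q<1/2$ put

$$\kappa(q)=\frac{C_0\sqrt q}{1-2q},$$

where $C_0$ is the absolute constant produced by the next proof.

**LEMMA 4.** *Let $\phi(1)\le q<1/2$. Let $Z_i$ be real, centered and $\mathcal A_i$-measurable, with $\mathrm E[Z_i^2\mid\mathcal F_{i-1}]\le1$ a.s. Then*

$$\operatorname{Var}(Z_1+\dots+Z_n)\le2n\,e^{\kappa(q)\ell_n}.$$

PROOF. We apply Lemma 3 to $G=I+(\mathrm EZ_iZ_j)_{i,j\le n}$. Fix $t$. Lemma 1 shows that $s_j^2\le2q$ for all $j$. It remains to bound $\sum s_j^2$.

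Take $b=(b_i)_{t<i\le n}$ with $\langle Db,b\rangle=1$, and put $V=\sum b_iZ_i$. Then $\|V\|\le1$ and $\sum b_i^2\le1$. If $U$ is an initial segment of the sum $V$, Lemma 1 gives

$$\|V\|^2\ge\|U\|^2-2\sqrt{2q}\,\|U\|\,\|V-U\|+\|V-U\|^2\ge(1-2q)\|U\|^2 .$$

Thus Lemma 2 applies to the variables $b_iZ_i$ with $\sigma=2(1-2q)^{-1/2}$. It yields $\mathrm E[V^2\mid\mathcal F_t]\le C/(1-2q)$ a.s.

Let $m$ be the random vector $(\mathrm E[Z_i\mid\mathcal F_t])_{t<i\le n}$. By (2.1),

$$\langle b,m\rangle^2\le\frac{Cq}{1-2q}\quad\text{a.s.}$$

Because this bound holds almost surely, we may take the supremum over a countable dense set of such $b$. Hence $\eta=D^{-1/2}m$ satisfies $|\eta|^2\le Cq/(1-2q)$ a.s.

Put $\zeta=A^{-1/2}(Z_1,\dots,Z_t)^{\mathsf T}$. Then $M_t=\mathrm E\zeta\eta^{\mathsf T}$ and $\mathrm E\zeta\zeta^{\mathsf T}\le I$. The $j$-th column $\mathrm E\zeta\eta_j$ of $M_t$ therefore has length at most $\|\eta_j\|$. Consequently

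$$\sum_js_j^2\le\mathrm E|\eta|^2\le\frac{Cq}{1-2q}.$$

Lemma 3 now applies with $h^2=Cq/(1-2q)^2$. Evaluating the quadratic form of $G$ at $(1,\dots,1)$ finishes the proof. ∎

To pass to unbounded variables, we first consider counts of events.

**LEMMA 5.** *Let $\phi(1)\le q<1/2$, let $B_i\in\mathcal A_i$, and put $\lambda=\sum_{i\le n}P(B_i)$. Then*

$$\operatorname{Var}\sum_{i\le n}1_{B_i}\le C\lambda\,e^{\kappa(q)\ell_n}.$$

PROOF. For an interval $J=(t,t']$ put $N_J=\sum_{i\in J}1_{B_i}$. Suppose that $\mathrm EN_J\le1/4$. Given any $\mathcal F_s$, the probability that some $B_i$ with $i\in J$, $i>s$, occurs is at most $3/4$. Using this at the successive times of occurrence, we get

$$P(N_J\ge r\mid\mathcal F_t)\le(3/4)^{r-1}P(N_J\ge1\mid\mathcal F_t).$$

Therefore

$$\mathrm E[N_J^2\mid\mathcal F_t]\le C\,P(N_J\ge1\mid\mathcal F_t). \tag{4.1}$$

If $\lambda\le1/4$, the lemma follows from (4.1) with $J=(0,n]$.

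Otherwise divide $(0,n]$ into consecutive intervals, closing each as soon as its expected count reaches $1/4$. There are at most $\min(n,8\lambda)$ intervals. By (4.1), applied to each interval without its last index, each count has conditional second moment at most $C$ given the preceding intervals. The same is then true of the centered counts. Rescale them and apply Lemma 4 to the merged $\sigma$-fields. ∎

**THEOREM 1.** *Let $\phi(n_0)\le q<1/2$. Let $Z_i$ be centered, square integrable, $\mathcal A_i$-measurable random vectors in $\mathbf R^N$. Then, for all $n$,*

$$\mathrm E\max_{k\le n}|Z_1+\dots+Z_k|^2\le C\,n_0\,\ell_n^2\,e^{\kappa(q)\ell_n}\sum_{i\le n}\mathrm E|Z_i|^2. \tag{4.2}$$

*If the sequence is $\phi$-mixing, at any rate, the factor before the sum may be replaced by $\exp(o(\sqrt{\log n}))$.*

PROOF. By treating the coordinates and the residue classes modulo $n_0$ separately, we may assume $N=n_0=1$. By Lemma 2 with $t=0$, it suffices to bound the variance of the sum over each interval. We do this for the whole sum, the argument for a subinterval being the same.

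Normalize so that $\sum\mathrm EZ_i^2=1$. By symmetry it is enough to treat the positive parts

$$Z_i^+=\min(Z_i^+,1/n)+\int_{1/n}^11_{\{Z_i>u\}}\,du+(Z_i-1)^+ .$$

The first terms add up to at most $1$. For the third terms, both $\sum\mathrm E(Z_i-1)^+$ and $\sum\mathrm E((Z_i-1)^+)^2$ are at most $1$. By Lemma 2 with $\sigma=1$, their sum has second moment at most $C$.

For the middle terms put $\lambda(u)=\sum_iP(Z_i>u)$, so that $\int_0^\infty u\lambda(u)\,du\le1/2$. By Minkowski's inequality, Lemma 5 and the Schwarz inequality, the variance of their sum is at most

$$Ce^{\kappa(q)\ell_n}\Big(\int_{1/n}^1\lambda(u)^{1/2}du\Big)^2\le Ce^{\kappa(q)\ell_n}\log n .$$

This proves (4.2). The last assertion follows because $\kappa(q)\to0$ as $q\to0$. ∎

**COROLLARY.** *Assume H2 and let $K>\kappa(q)$. Let $Z_k$ be centered and $\mathcal A_k$-measurable, with $\sum e^{K\ell_k}\mathrm E|Z_k|^2<\infty$. Then $\sum Z_k$ converges a.s. and in $L^2$. For all large $n$,*

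$$\mathrm E\Big|\sum_{k\ge n}Z_k\Big|^2\le C\sum_{k\ge n}e^{K\ell_k}\mathrm E|Z_k|^2, \tag{4.3}$$

*where $C$ depends only on $n_0,q,K$.*

PROOF. Take $n$ so large that $\phi(n_0)\le q$ for the sequence $(\mathcal A_k)_{k\ge n}$, and replace $Z_k$ by $0$ for $k<n$. Let $T_j$ be the largest modulus of an initial partial sum in the block $[2^j,2^{j+1})$. By (4.2) and the Schwarz inequality,

$$\Big(\sum_j\|T_j\|\Big)^2\le Cn_0\Big(\sum_j\ell_{2^j}^2e^{-(K-\kappa(q))\ell_{2^j}}\Big)\sum_{k\ge n}e^{K\ell_k}\mathrm E|Z_k|^2 .$$

The series over $j$ on the right converges, since $\ell_{2^j}$ is of order $\sqrt j$. All the assertions follow. ∎

**THEOREM 2.** *Let $\{X_n\}$ be given by* (1.1). *Assume H1 to H4, and let $K>\kappa(q)$.*

(i) *If*

$$\sum a_n^2(1+\sigma_n^2)\,e^{K\ell_n}<\infty, \tag{4.4}$$

*then $|X_n-\theta_n|\to0$ a.s. and in mean square.*

(ii) *Suppose that $a_n=1/n$, $\alpha_0>1/2$, $\theta_n\equiv\theta$, $\beta_n\equiv0$, $\mathrm E\gamma_n(Y_n)\equiv0$ and $\sup\sigma_n<\infty$. Then*

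$$\mathrm E|X_n-\theta|^2=O(n^{-1}e^{K\ell_n}).$$

PROOF. Constants in this proof may depend on the data in H1 to H4 and on $K$. We use the standard device of subtracting the tail of the noise series. Put

$$R_n=\sum_{k\ge n}a_k\big(\gamma_k(Y_k)-\mathrm E\gamma_k(Y_k)\big),\qquad U_n=X_n-\theta_n-R_n .$$

By the Corollary, $R_n\to0$ a.s. and in $L^2$. Each $U_n$ is square integrable, and

$$U_{n+1}=U_n-a_n\Psi_n(X_n,Y_n)+a_ne_n,\qquad e_n=\frac{\theta_n-\theta_{n+1}}{a_n}-\mathrm E\gamma_n(Y_n)\to0 .$$

With $b_n=\beta_n(Y_n)^{1/2}$, condition H3 gives

$$\langle U_n,\Psi_n(X_n,Y_n)\rangle\ge\alpha_0|U_n+R_n|^2-|R_n|\big(\sqrt{\alpha_1}\,|U_n+R_n|+b_n\big).$$

Fix $0<\alpha<2\alpha_0$. Expand $|U_{n+1}|^2$, and use $a_n\to0$ together with $2uv\le\varepsilon u^2+\varepsilon^{-1}v^2$. For all $n$ beyond a non-random index, we obtain

$$|U_{n+1}|^2\le(1-\alpha a_n)|U_n|^2+Ca_n\big(|R_n|^2+|e_n|^2+|R_n|b_n\big)+Ca_n^2b_n^2. \tag{4.5}$$

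Taking expectations gives $\mathrm E|U_{n+1}|^2\le(1-\alpha a_n)\mathrm E|U_n|^2+o(a_n)$. Since $\sum a_n=\infty$, mean-square convergence follows.

Next, $\sum a_n^2b_n^2<\infty$ a.s., and $\sum a_n(b_n-\mathrm Eb_n)$ converges a.s. by the Corollary. Fix an outcome at which both series converge and $R_n\to0$, and fix $0<\varepsilon<1$. Eventually $|R_n|,|e_n|\le\varepsilon$, and then (4.5) gives

$$|U_{n+1}|^2\le(1-\alpha a_n)|U_n|^2+C'\varepsilon a_n+v_n,\qquad v_n=C\varepsilon a_n(b_n-\mathrm Eb_n)+Ca_n^2b_n^2 ,$$

where $C'$ does not depend on $\varepsilon$. Put $r_n=\sum_{k\ge n}v_k$, so that $r_n\to0$. The numbers $y_n=|U_n|^2+r_n$ satisfy

$$y_{n+1}\le(1-\alpha a_n)y_n+a_n(C'\varepsilon+\alpha r_n).$$

Hence $\limsup|U_n|^2\le C'\varepsilon/\alpha$. Letting $\varepsilon\to0$ proves (i).

For (ii), choose $\alpha>1$ and put $u_n=n^{-1}e^{K\ell_n}$. Since $e^{K\ell_n}$ varies slowly, (4.3) gives $\mathrm E|R_n|^2\le Cu_n$. As $b_n=e_n=0$, inequality (4.5) yields

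$$\mathrm E|U_{n+1}|^2\le(1-\alpha/n)\,\mathrm E|U_n|^2+Cu_n/n .$$

Because $u_{n+1}\ge(1-1/n)u_n$, induction gives $\mathrm E|U_n|^2=O(u_n)$. This proves (ii). ∎

REMARKS. (1) Conditions A2 and A5 of [15] require $\sum a_n\delta_n<\infty$ and $\sum a_n^2\delta_n^{-2}<\infty$. By Hölder's inequality they imply $\sum a_n^{4/3}<\infty$. For decreasing gains this gives $a_n=O(n^{-3/4})$, so (4.4) holds for bounded $\sigma_n$. Thus, under the full hypotheses of Theorem 2 of [15], both of its conclusions remain true with H2 in place of C3.

(2) The proof of Theorem 1 of [15] uses B6 only to obtain the strong law (4.12) of that paper. By the Corollary and Kronecker's lemma, H2 may replace B6 there, provided the terms of the series in B4(ii) are multiplied by $e^{K\ell_n}$. The modified series still converges in the linear model treated in Example 2 of [15].

The next theorem shows how little room for improvement remains. A *fair sign* is a variable equal to $1$ or $-1$ with probability $1/2$ each.

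**THEOREM 3.** *Let $0<q<1/2$. Take $N=1$, $a_n=1/n$, $\theta_n=0$ and $\Phi_n(x,y)=x-\sigma_ny$.*

(i) *There is a sequence of fair signs $\{Y_n\}$ with $\phi(1)\le q$ such that, for $\sigma_n\equiv1$,*

$$\mathrm EX_{n+1}^2\ge c\,n^{-1}e^{q\ell_n/600}\qquad\text{for all }n .$$

(ii) *For the same sequence there are constants $\sigma_n$ such that* (4.4) *holds with $K=q/800$, and yet $\limsup|X_n|=\infty$ a.s.*

(iii) *For every sequence $\eta_n\to0$ there is a strictly stationary, centered, $\phi$-mixing sequence with $|Y_n|\le1$ and $\phi(1)\le q$ such that, for $\sigma_n\equiv1$,*

$$\mathrm EX_{n+1}^2\ge n^{-1}e^{\eta_n\ell_n}\qquad\text{for infinitely many }n .$$

(iv) *There is a sequence of fair signs with $\phi(k)=1/2$ for all $k$ such that, for $\sigma_n\equiv1$, $|X_n|=1$ for all $n\ge2$.*

In all four cases H1, H3 and H4 hold with $\alpha_0=\alpha_1=1$ and $\beta_n\equiv0$, and

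$$X_{n+1}=\frac1n\sum_{k\le n}\sigma_kY_k. \tag{4.6}$$

So Theorem 3 shows that Theorem 1 is sharp as well, and (1.2) follows. We do not determine the best constant $K$ for a given $q$. For small $q$ our bounds on it are of order $q$ and $\sqrt q$.

## 5. Examples.

The four examples of this section prove the four parts of Theorem 3. The first three are built from the following finite sequence.

**LEMMA 6.** *For every $n\ge1$ and $0<\delta\le1$ there are fair signs $\xi_1,\dots,\xi_n$ with the following properties.*

(i) *For every $t<n$ and every value of $(\xi_1,\dots,\xi_t)$, the conditional law of $(\xi_{t+1},\dots,\xi_n)$ is within distance $\delta$ of the law of $(\xi_1,\dots,\xi_{n-t})$. In particular $\phi(1)\le2\delta$.*

(ii) $P\big(|\xi_1+\dots+\xi_n|\ge\tfrac13\sqrt n\,e^{\delta\ell_n/600}\big)\ge1/100$.

PROOF. Put $r=\delta/6$ and $d=r/(100\ell_n)$. Define positive numbers $p_u,g_s,w_s$ by

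$$(1-z)^d=1-\sum_{u\ge1}p_uz^u,\qquad(1-z)^{-d}=\sum_{s\ge0}g_sz^s,\qquad w_s=g_0+\dots+g_s .$$

Then $up_u=d\prod_{1\le i<u}(1-d/i)$ and $w_s=\prod_{1\le i\le s}(1+d/i)$. Hence

$$up_u\le d\,u^{-d},\qquad(s+1)^d\le w_s\le2(s+1)^d. \tag{5.1}$$

For a word $x=(x_1,\dots,x_j)$ of signs, define its *influence* $f(x)\in\ell^2$ by

$$f_u(x)=\sum_{i=1}^jp_{j+u-i}\,x_i\qquad(u\ge1).$$

The empty word has influence $0$.

We generate the signs using a memory $x$, which is initially empty. At each step we draw a sign with conditional mean $f_1(x)$ and append it to $x$. If the new word has $|f|>r$, we discard it and the memory becomes empty. We call this a *reset*.

Before each step $|f(x)|\le r\le1/6$, so the rule is well defined. It is symmetric under a change of all signs, so each $\xi_t$ is fair. Since $f_u(x\xi)=f_{u+1}(x)+p_u\xi$ and $(\sum p_u^2)^{1/2}\le2d\le r$, every discarded word has $|f|\le2r$.

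Let $\varepsilon_t=\xi_t-\mathrm E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]$. These martingale differences have conditional variance at least $3/4$. By Hoeffding's lemma, for all constants $c_t$,

$$\mathrm E\exp\Big(\sum c_t\varepsilon_t\Big)\le\exp\Big(\tfrac12\sum c_t^2\Big). \tag{5.2}$$

If there is no reset before step $t$, then $\varepsilon_t=\xi_t-\sum_{i<t}p_{t-i}\xi_i$, and inversion gives

$$\xi_t=\sum_{i\le t}g_{t-i}\,\varepsilon_i. \tag{5.3}$$

We first show that, starting from the empty memory,

$$P(\text{a reset occurs within }n\text{ steps})\le e^{-9}. \tag{5.4}$$

PROOF OF (5.4). If there is no reset before step $j$, then (5.3) gives

$$f_u(\xi_1,\dots,\xi_j)=\sum_{s=0}^{j-1}\Lambda_{u,s}\,\varepsilon_{j-s},\qquad \Lambda_{u,s}=\sum_{k=0}^sp_{u+k}\,g_{s-k}=\frac{up_uw_s}{u+s}.$$

The last equality follows by induction on $s$. One uses $\Lambda_{u,s}=p_ug_s+\Lambda_{u+1,s-1}$, together with $(u+1)p_{u+1}=(u-d)p_u$ and $sg_s=dw_{s-1}$.

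Put $v=s+1$. By (5.1) and $d\le1/4$,

$$0\le\Lambda_{u,s}\le2d\,k(u,v),\qquad k(u,v)=\max(u,v)^{-3/4}\min(u,v)^{-1/4}.$$

Comparison with integrals gives

$$\sum_vk(u,v)v^{-1/2}\le8u^{-1/2},\qquad\sum_uk(u,v)^2\le4/v.$$

Fix $j\le n$ and let $\Lambda=(\Lambda_{u,s})_{u\ge1,\,0\le s<j}$. By the first bound and Schur's test, the operator norm of $\Lambda$ is at most $16d$. By the second, $\operatorname{tr}\Lambda^{\mathsf T}\Lambda\le16d^2\ell_n^2$.

We now use Gaussian linearization, as in [4]. Let $\varepsilon=(\varepsilon_j,\dots,\varepsilon_1)$, $\Sigma=\Lambda^{\mathsf T}\Lambda$ and $\lambda=1/(512d^2)$, so that $\lambda\Sigma\le\frac12I$. Let $\Gamma$ be an independent standard normal vector in $\mathbf R^j$. By (5.2),

$$\mathrm Ee^{\lambda|\Lambda\varepsilon|^2/2}=\mathrm Ee^{\sqrt\lambda\langle\Sigma^{1/2}\Gamma,\varepsilon\rangle}\le\mathrm Ee^{\lambda\langle\Sigma\Gamma,\Gamma\rangle/2}=\det(I-\lambda\Sigma)^{-1/2}\le e^{\lambda\operatorname{tr}\Sigma}.$$

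Since $r=100d\ell_n$, Markov's inequality gives

$$P(|\Lambda\varepsilon|>r)\le\exp\Big(\frac{16-5000}{512}\,\ell_n^2\Big)\le(en)^{-9}.$$

A first reset at step $j$ implies $|\Lambda\varepsilon|>r$. Summing over $j\le n$ proves (5.4).

PROOF OF (i). Let $m\le n$. Define a reference law $Q$ for signs $y_1,\dots,y_m$ by letting the conditional mean of $y_u$ be

$$L_u=\sum_{i<u}p_{u-i}\,y_i$$

truncated to $[-1/2,1/2]$.

Now run our rule for $m$ steps from an arbitrary memory $x$ with $|f(x)|\le r$. Let $y_1,\dots,y_m$ be its output, $P^x$ the law of this output, and $\mu_u$ the conditional mean of $y_u$. Suppose that resets occur at the steps $\tau_1<\dots<\tau_\nu$ and discard the words $x^{(1)},\dots,x^{(\nu)}$.

The word $xy_1\cdots y_{u-1}$ consists of the words discarded so far, followed by the current memory. Therefore

$$f_u(x)+L_u=\mu_u+\sum_{j:\,\tau_j<u}f_{u-\tau_j}(x^{(j)}).$$

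The triangle inequality in $\ell^2$ gives

$$\sum_{u\le m}(\mu_u-L_u)^2\le r^2(1+2\nu)^2 .$$

The memory is empty after each reset, so (5.4) gives $P(\nu\ge j+1)\le e^{-9j}$. Hence $\mathrm E(1+2\nu)^2\le10$.

The relative entropy of a sign with mean $\mu$ with respect to a sign with mean $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Since $|\mu_u|\le1/2$, truncation can only bring $L_u$ closer to $\mu_u$. By the chain rule, the relative entropy of $P^x$ with respect to $Q$ is at most $\frac43\cdot10r^2$. By Pinsker's inequality, their distance is at most $3r$.

This applies both to the memory after step $t$ and to the empty memory. With $m=n-t$, the two output laws are therefore within distance $6r=\delta$ of each other.

PROOF OF (ii). Put $T=\sum_{t\le n}w_{n-t}\varepsilon_t$ and $W=\sum_{s<n}w_s^2$. Then $\mathrm ET^2\ge3W/4$. By (5.2), $P(|T|>u)\le2e^{-u^2/(2W)}$, so $\mathrm ET^4\le16W^2$. The Paley–Zygmund inequality gives

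$$P(T^2\ge W/4)\ge1/64.$$

By (5.3) and (5.4), $T=\xi_1+\dots+\xi_n$ outside an event of probability at most $e^{-9}$. Also $1/64-e^{-9}>1/100$. Finally, (5.1) gives $W\ge n^{1+2d}/(1+2d)$, and $n^d=e^{-d}e^{\delta\ell_n/600}$. Hence $\frac12\sqrt W\ge\frac13\sqrt n\,e^{\delta\ell_n/600}$. ∎

**EXAMPLE 1.** On each block $I_j=[2^j,2^{j+1})$, $j\ge0$, let the $Y_k$ be the signs of Lemma 6 with length $2^j$ and $\delta=q/2$. Take the blocks independent. Then $\phi(1)\le q$.

Let $\sigma_n\equiv1$. The interval $[1,n]$ contains a whole block of some length $m>n/4$, and $\ell_m\ge\ell_n-1$. The blocks are independent and centered, so (4.6) and Lemma 6(ii) give

$$\mathrm EX_{n+1}^2\ge\frac{m\,e^{q\ell_m/600}}{900\,n^2}\ge c\,n^{-1}e^{q\ell_n/600}.$$

This proves Theorem 3(i).

**EXAMPLE 2.** Keep the same observations, and put

$$\sigma_k^2=2^j\exp(-q\ell_{2^j}/700)\qquad(k\in I_j).$$

The contribution of $I_j$ to $\sum k^{-2}\sigma_k^2e^{q\ell_k/800}$ is at most $C\exp(-q\ell_{2^j}/5600)$, which is summable in $j$. So (4.4) holds with $K=q/800$.

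By Lemma 6(ii) and the second Borel–Cantelli lemma, almost surely

$$\Big|\sum_{k\in I_j}\sigma_kY_k\Big|\ge\tfrac13\,2^j\exp(q\ell_{2^j}/8400)$$

for infinitely many $j$. By (4.6), the sum on the left equals $(2^{j+1}-1)X_{2^{j+1}}-(2^j-1)X_{2^j}$. Hence $\{X_n\}$ is a.s. unbounded. This proves Theorem 3(ii).

**EXAMPLE 3.** We first make the sequence of Lemma 6 stationary. Fix $n\ge2$ and $\delta$, and let $P_s$ be the law of $(\xi_1,\dots,\xi_s)$. By Lemma 6(i),

$$P_{s+t}\text{ is within distance }\delta\text{ of }P_s\otimes P_t\qquad(s+t\le n). \tag{5.5}$$

Let $\zeta$ be an infinite concatenation of independent blocks with law $P_n$. We claim that, given any initial part of $\zeta$, the law of its next $m$ terms is within distance $\delta(2+2m/n)$ of the law of its first $m$ terms.

Indeed, at cost $\delta$ we may replace the rest of the current block, of length $s$ say, by an independent word with law $P_s$. The two laws are then products of laws $P_i$ over two partitions of $[1,m]$. These partitions have at most $1+2m/n$ cuts in total. By (5.5), passing to their common refinement costs at most $\delta$ per cut. This proves the claim.

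Now mark each integer independently with probability $1/n$. From each mark, run a new independent copy of $\zeta$ until the next mark. This gives a strictly stationary sequence of fair signs.

Condition on all marks and signs up to time $0$. The number $m$ of unmarked sites before the next mark is independent of them and has mean $n-1$. What happens from that mark onward is independent of them too. By the claim, the conditional law of the whole future is within distance $4\delta$ of one fixed law. Thus

$$\phi(k)\le\min\{8\delta,\ (1-1/n)^k\}, \tag{5.6}$$

the second bound being the probability that $[1,k]$ has no mark.

With probability at least $1/16$ the interval $[1,2n]$ has no mark, and then it contains a whole block. Given the marks, the blocks are independent and centered. By Lemma 6(ii), the sum over $[1,2n]$ therefore has variance at least $c\,n\,e^{\delta\ell_n/300}$.

Take independent sequences $Y^{(j)}$, $j\ge1$, of this kind, with $\delta_j=2^{-j}q/8$ and lengths $n_j\uparrow\infty$. Since $\eta_n\to0$, we can choose $n_j$ so large that

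$$c\,4^{-j}n_j\exp(\delta_j\ell_{n_j}/300)\ge2n_j\exp(\eta_{2n_j}\ell_{2n_j}).$$

Put $Y_k=\sum_j2^{-j}Y_k^{(j)}$. This sequence is strictly stationary, centered and bounded by $1$.

The distance between product laws is at most the sum of the distances between their factors. So $\phi(k)$ for $\{Y_k\}$ is at most the sum over $j$ of the bounds (5.6). Hence $\phi(1)\le q$, and $\phi(k)\to0$ by dominated convergence.

The variances of the independent components add. For $n=2n_j$ we therefore have $\operatorname{Var}(Y_1+\dots+Y_n)\ge n\,e^{\eta_n\ell_n}$. By (4.6), this proves Theorem 3(iii).

**EXAMPLE 4.** Let $Y_1$ be a fair sign and let $Y_n=Y_1$ for all $n$. Then $\phi(k)=1/2$ for every $k$. With $\sigma_n\equiv1$, formula (4.6) gives $X_n=Y_1$ for $n\ge2$. This proves Theorem 3(iv), so $q=1/2$ cannot be admitted in H2.
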